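\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,natbib,mathtools,amssymb,amsthm,bm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\Was}{\mathcal{W}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\title{Sharp Corruption Thresholds For Phase Retrieval\\ With Adversarial Locations And Independent Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
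We study Gaussian phase retrieval in $\R^d$ when an adversary chooses which $\epsilon$ fraction of the measurements to corrupt, while the added errors are drawn independently from an unknown distribution. Barik, Krishna and Tan asked what can be done for constant $\epsilon$ under such an independence assumption. We show that $\calO(d)$ measurements determine the signal for every $\epsilon<1$, but that the sample complexity of efficient recovery jumps exactly twice. Up to logarithmic factors, it is $d$ for $\epsilon<0.6826\ldots$, then $d^2$ up to $\epsilon=0.9167\ldots$, and $d^3$ for all larger $\epsilon<1$. The thresholds are $\P[Z^2<1]$ and $\P[Z^2<3]$ for a standard normal $Z$. The lower bounds hold for statistical query algorithms and low-degree tests. They come from adversaries that add positive noise to the dimmest measurements. The upper bounds are attained by a polynomial-time algorithm that converges linearly to the signal without knowing the noise distribution.
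\end{abstract}

\section{Introduction}

Phase retrieval asks for a signal $\bt^*\in\R^d$, up to sign, from squared linear measurements. In its robust form, one observes
\begin{equation}\label{eq:model}
y_i=\inner{\bx_i}{\bt^*}^2+\eta_i,\qquad i\in[n],
\end{equation}
where the covariates $\bx_i\sim\mathcal N(0,I_d)$ are independent and at most $\epsilon n$ of the corruptions $\eta_i$ are nonzero. The error of an estimate is $\dist(\bt,\bt^*)=\min\{\|\bt-\bt^*\|,\|\bt+\bt^*\|\}$.

\citet{barik} give an alternating minimization method with error $\tilde\calO(\sqrt\epsilon)$ and sample complexity nearly linear in $d$, for vanishing $\epsilon$. To implement their least-squares oracle efficiently, they assume that the adversary, having selected the corrupted set, draws the corruption values independently of the covariates. They leave constant $\epsilon$ under this assumption as an open direction. We determine how far efficient recovery from nearly linearly many measurements extends in this model, and what it costs to go further. With $Z\sim\mathcal N(0,1)$, let
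\[
\epsilon_1=\P[Z^2<1]=0.6826\ldots,\qquad \epsilon_2=\P[Z^2<3]=0.9167\ldots,\qquad \epsilon_3=1 .
\]
Our contributions, summarized in Table~\ref{tab}, are as follows.
\begin{itemize}
\item We construct an adversary that corrupts an $\epsilon_1$ fraction of the responses so that, given the response, the covariate has standard Gaussian moments up to order three. A second adversary corrupts an $\epsilon_2$ fraction and matches moments up to order five. Statistical query (SQ) algorithms and low-degree tests then need $\tilde\Omega(d^2)$ and $\tilde\Omega(d^3)$ measurements, respectively.
\item We prove that both thresholds and both exponents are optimal. A polynomial-time algorithm recovers $\bt^*$ to any precision from $\calO(d)$ measurements if $\epsilon<\epsilon_1$, and from $\calO(d^2\log d)$ measurements if $\epsilon<\epsilon_2$.
\item We prove that there is no third threshold: $\calO(d^3\log d)$ measurements suffice in polynomial time for every $\epsilon<1$.
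\end{itemize}

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
Corruption proportion & $\epsilon<\epsilon_1$ & $\epsilon_1<\epsilon<\epsilon_2$ & $\epsilon_2<\epsilon<1$\\
\midrule
Unlimited computation (Proposition~\ref{prop}) & $\calO(d)$ & $\calO(d)$ & $\calO(d)$\\
SQ and low-degree lower bounds (Theorem~\ref{thm:lower}) & & $\tilde\Omega(d^2)$ & $\tilde\Omega(d^3)$\\
Polynomial time (Theorem~\ref{thm:upper}) & $\calO(d)$ & $\calO(d^2\log d)$ & $\calO(d^3\log d)$\\
\bottomrule
\end{tabular}
\caption{Number of measurements for fixed $\epsilon$.}\label{tab}
\end{table}

\section{Solving The Robust Phase Retrieval Problem}

\paragraph{Convex Formulations.}
PhaseLift tolerates a small constant fraction of outliers \citep{hand}, as does a linear program supplied with an anchor vector \citep{hv}. \citet{huanga} find the threshold $0.1185$ for robust PhaseLift, with a recovery guarantee that assumes random outlier signs.

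\paragraph{Nonconvex Formulations.}
Median truncation \citep{zhang}, the prox-linear method \citep{duchi} and alternating minimization of an absolute loss \citep{kim} handle constant fractions below $1/2$, under various assumptions on the corrupted set. \citet{huangb} show that the global minimizer of the amplitude-based absolute loss tolerates adversarial outliers up to the fraction $0.2043$. Corrupted covariates are treated by \citet{buna} and \citet{das}. The thresholds just quoted concern particular estimators. Fractions above $1/2$ have been handled in linear and generalized linear regression when both the locations and the values of the outliers are independent of the covariates \citep{dorsi,dkpt}. We know of no earlier guarantee above $1/2$ for phase retrieval with adversarial locations.

\paragraph{Computational Lower Bounds.}
Matching Gaussian moments along a hidden direction is a standard source of SQ lower bounds \citep{dks}. For a single-index model with index $Z$ and response $Y$, \citet{mm} identified the role of $\E[Z^2-1\mid Y]$. \citet{damian} showed that the first nonzero conditional Hermite moment, whose order they call the generative exponent, determines the SQ and low-degree sample complexity. Their work is the closest to ours, and our passage from moment matching to hardness follows it. Our contribution is to find which exponents can be produced by independent additive errors at chosen locations, and at what cost. For linear regression, information--computation gaps are known under oblivious \citep{dgklp} and adaptive \citep{dgkpx} response corruption. Those gaps concern the dependence on the clean fraction and on the noise level, respectively.

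\section{Phase Retrieval With Independent Corruptions}

The following model combines Definition~1 and Assumption~1 of \citet{barik}, with $\epsilon n$ as an upper bound on the number of corruptions.

\begin{definition}[Adversarial locations, independent values]\label{def}
Fix $\bt^*\neq\bm0$ and $\epsilon\in[0,1)$.
\begin{enumerate}
\item Knowing $\bt^*$ and $\bx_1,\dots,\bx_n$, the adversary chooses a set $C^*\subseteq[n]$ with $|C^*|\le\epsilon n$ and a probability distribution $\mathcal P_\eta$ on $\R$.
\item Then $\xi_1,\dots,\xi_n$ are drawn independently from $\mathcal P_\eta$. The responses follow \eqref{eq:model} with $\eta_i=b_i\xi_i$, where $b_i=\one\{i\in C^*\}$.
\end{enumerate}
The estimator knows $\epsilon$ but not $C^*$, $\mathcal P_\eta$ or $\|\bt^*\|$.
\end{definition}

This covers, for example, sensors whose chance of failing depends on the intensity they receive. No symmetry or moment condition is placed on $\mathcal P_\eta$. The oracle analysis of \citet{barik} averages over the covariates with the corruption vector held fixed, which corresponds to a set $C^*$ independent of the covariates. Our algorithm covers that case too, whereas our lower bounds use the adversary's freedom to choose $C^*$.

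There is no statistical obstacle at any $\epsilon<1$. Write $r_i(\bt)=y_i-\inner{\bx_i}{\bt}^2$ and $\alpha=(1-\epsilon)/2$, and set
\[
Q(\bt)=\text{the $\lceil\alpha n\rceil$-th smallest of }|r_1(\bt)|,\dots,|r_n(\bt)|,\qquad
\Lambda(\bt)=\|\bt^*-\bt\|\,\|\bt^*+\bt\| .
\]

\begin{proposition}[Identifiability with constant corruption proportion]\label{prop}
For all $\epsilon<1$ and $\delta>0$ there is $C$ such that, if $n\ge Cd$, then with probability at least $1-\delta$,
\begin{equation}\label{eq:Q}
\frac{\alpha^2}{128}\,\Lambda(\bt)\le Q(\bt)\le\frac2\alpha\,\Lambda(\bt)\qquad\text{for all }\bt\in\R^d .
\end{equation}
In particular, $Q$ vanishes exactly at $\pm\bt^*$.
\end{proposition}

Proposition~1 of \citet{barik} asserts that recovery fails with constant probability when $\epsilon$ is constant. Its proof compares the laws of a single measurement, so it does not constrain estimators that see many. The remaining question is computational.

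\begin{problem}\label{problem}
For each fixed $\epsilon<1$, how many measurements are needed to recover $\bt^*$ efficiently under Definition~\ref{def}?
\end{problem}

\section{Residual Sorting Algorithm}

Let $\He_j$ be the monic Hermite polynomial of degree $j$, and let $\varphi$ be the standard Gaussian density on $\R^d$. For $l\in\{1,2,3\}$, let $H_l(\bx)$ be the Hermite tensor $\nabla^{2l}\varphi(\bx)/\varphi(\bx)$, arranged as a symmetric $d^l\times d^l$ matrix. Thus $H_1(\bx)=\bx\bx^\top-I$. For unit vectors $\bu$ and all matrices $S$,
\begin{equation}\label{eq:hermite}
(\bu^{\otimes l})^\top H_l(\bx)\,\bu^{\otimes l}=\He_{2l}(\inner{\bx}{\bu}),\qquad
\E\inner{H_l(\bx)}{S}^2\le(2l)!\,\|S\|_F^2\le720\,\|S\|_F^2 .
\end{equation}

\subsection{Finding a direction of progress}

For $\bt\ne\pm\bt^*$, let $\bu$ and $\bu'$ be the unit vectors along $\bt^*-\bt$ and $\bt^*+\bt$. Put $\rho=\inner{\bu}{\bu'}$ and $w_i=\bu^\top H_1(\bx_i)\bu'$. Then
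\begin{equation}\label{eq:res}
r_i(\bt)=\Lambda(\bt)\,(w_i+\rho)+b_i\xi_i .
\end{equation}
Sort the measurements by residual. If some partial sum of the $w_i$ in this order is large, then the corresponding partial sum of the $H_1(\bx_i)$ has a leading eigenvector correlated with $\bu$. We will show that the adversary cannot make all these partial sums small unless $|\rho|$ is close to $1$. The only serious such case is the starting point $\bt=\bm0$. There we also use $H_2$ and $H_3$, and this is the only step that needs more than $\calO(d)$ measurements.

\subsection{Filtering the candidates}

The adversary can create misleading eigenvectors, but only boundedly many with large eigenvalues. We therefore try all leading eigenvectors for a bounded number of steps, and then use $Q$ to select one of the resulting points. Algorithms~\ref{alg:steps} and~\ref{alg:main} give the details. ``Leading'' refers to the modulus of the eigenvalue, and all vectors are taken if there are fewer than $N$.

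Spectral methods on filtered samples appear in \citet{chenmeka}. Extracting a bounded list of directions from conditional moments under label noise appears in \citet{dikz,dikr}. A residual quantile serves as a proxy for the error in \citet{zhang}.

\begin{algorithm}[h]
\caption{\textsc{Steps}$(\bt)$}\label{alg:steps}
\textbf{Parameters}: $m\in\{1,2,3\}$, $N\in\mathbb N$
\begin{algorithmic}[1]
\STATE Sort the $r_i(\bt)$ increasingly. For $j\in[N]$, let $U_j$ hold the first $\lfloor jn/N\rfloor$ indices, and write $M_{l,j}=\frac1n\sum_{i\in U_j}H_l(\bx_i)$.
\STATE Let $\mathcal V$ consist of the $N$ leading unit eigenvectors of each $M_{1,j}$.
\IF{$\bt\neq\bm0$}
\STATE Add $\bt/\|\bt\|$ to $\mathcal V$.
\ELSE
\STATE For $2\le l\le m$ and $j\in[N]$, reshape each of the $N$ leading unit eigenvectors of $M_{l,j}$ into a $d\times d^{l-1}$ matrix, and add its $N$ leading left singular vectors to $\mathcal V$.
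\ENDIF
\STATE \textbf{return} $\{\bt\pm2^{-s}Q(\bt)Q(\bm0)^{-1/2}\,\bv:\ \bv\in\mathcal V,\ s\in[N]\}$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[h]
\caption{\textsc{Sort-Phase}}\label{alg:main}
\textbf{Input}: $\{(\bx_i,y_i)\}_{i=1}^n$ \qquad \textbf{Parameters}: $\epsilon$, $m$, $N$
\begin{algorithmic}[1]
\STATE $\bt^0=\bm0$.
\FOR{$k=0,1,\dots$}
\STATE Set $\mathcal L=\{\bt^k\}$. Repeat $N$ times: $\mathcal L\leftarrow\bigcup_{\bt\in\mathcal L}\textsc{Steps}(\bt)$.
\STATE $\bt^{k+1}=\arg\min_{\bt\in\mathcal L}Q(\bt)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Main Theoretical Results}

We begin with the two adversaries. Let $\tau_2=1$ and $\tau_3=3$, so that $\P[Z^2<\tau_m]=\epsilon_{m-1}$.

\begin{theorem}\label{thm:example}
For each $m\in\{2,3\}$ there is a probability distribution $\mathcal P_m$ on $[\tau_m,\infty)$ with the following property. If $\xi\sim\mathcal P_m$ is independent of $Z$ and $Y=Z^2+\xi\,\one\{Z^2<\tau_m\}$, then
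\[
\E[\He_j(Z)\mid Y]=0\qquad\text{for }1\le j<2m .
\]
\end{theorem}

For a unit vector $\bt$, let $P_{\bt}$ be the law of $(\bx,Y)$ when $\bx\sim\mathcal N(0,I_d)$ and $Z=\inner{\bx}{\bt}$. If $\epsilon>\epsilon_{m-1}$, then $n$ samples from $P_{\bt}$ respect the budget of Definition~\ref{def}, except with probability at most $\exp(-2n(\epsilon-\epsilon_{m-1})^2)$. Let $P_\varnothing$ be the product of the two marginals of $P_{\bt}$, which does not depend on $\bt$.

An SQ algorithm with sample size $n$ adaptively submits functions $\phi(\bx,y)\in[-1,1]$ and receives their expectations up to an adversarial error of at most $n^{-1/2}$.

\begin{theorem}\label{thm:lower}
Let $m\in\{2,3\}$, and let $\bt^*$ be uniform on the unit sphere.
\begin{enumerate}
\item[(a)] Let $p\le d/14$ be a positive even integer and $n\le(d/(12p))^m$. For every SQ algorithm with sample size $n$ that makes $T$ queries to $P_{\bt^*}$ and outputs a unit vector $\bv$, there is a valid way to answer the queries such that, for all $\gamma>0$,
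\[
\P\big[|\inner{\bv}{\bt^*}|\ge\gamma\big]\le T2^{-p}+\frac1{\gamma^2d}.
\]
\item[(b)] Let $n\le(d/(2D))^m$. Let $f$ be a polynomial of degree at most $D$ in $\bx_1,\dots,\bx_n$ whose coefficients are arbitrary square-integrable functions of $y_1,\dots,y_n$. Then
\[
\Big|\E_{\bt^*}\E_{P_{\bt^*}^{\otimes n}}f-\E_{P_\varnothing^{\otimes n}}f\Big|^2\le4n\Big(\frac Dd\Big)^m\,\mathrm{Var}_{P_\varnothing^{\otimes n}}(f).
\]
\end{enumerate}
\end{theorem}

Taking $p$ and $D$ polylogarithmic in $d$ gives the lower bounds in Table~\ref{tab}. For the matching upper bounds, let $n_1=d$, $n_2=d^2\log(2d)$ and $n_3=d^3\log(2d)$.

\begin{theorem}\label{thm:upper}
Let $m\in\{1,2,3\}$, $\epsilon<\epsilon_m$ and $\delta>0$. There are $N=N(\epsilon,m)$ and $C=C(\epsilon,m,\delta)$ with the following property. If $n\ge Cn_m$ and the data follow Definition~\ref{def}, then with probability at least $1-\delta$ the iterates of Algorithm~\ref{alg:main} satisfy
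\[
\dist(\bt^k,\bt^*)\le2^{-k}\|\bt^*\|\qquad\text{for all }k\ge0 .
\]
Each iteration takes $\calO_\epsilon(nd^{2m}+n\log n)$ arithmetic operations, counting eigendecompositions at cubic cost.
\end{theorem}

We add three remarks.
\begin{enumerate}
\item Theorem~\ref{thm:example} shows why the usual methods stall. For $m=2$, the matrix $\E[a(y)\bx\bx^\top]$ is a multiple of the identity for every bounded weight $a$, so the expected matrix of any such spectral initialization carries no signal. For $m=3$, even the reweighted loss $\E[a(y)(y-\inner{\bx}{\bt}^2)^2]$ depends on $\bt$ only through $\|\bt\|$.
\item Theorem~\ref{thm:lower} is unconditional for the two classes it names, and is evidence of hardness for general efficient algorithms. Part (b) concerns testing. An accurate estimate gives a test, since one can count its small residuals on fresh samples. Both parts remain true if independent noise is added to every response.
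\item The constants $N$ and $C$ come from a compactness argument and are not explicit. Algorithm~\ref{alg:main} is meant to locate the thresholds, and we do not claim that it is practical.
\end{enumerate}

\section{Proof Sketch of Theorem~\ref{thm:upper}}

This section states the lemmas, and Appendices~\ref{app:upper} and~\ref{app:aux} give the full proofs. The model and the algorithm are equivariant under scaling, so we take $\|\bt^*\|=1$.

\subsection{What the Adversary Can Hide}

Let $(W,b)$ be a random pair with $b\in\{0,1\}$ and $\P[b=0]>0$. Let $\mu$ be a measure on $\R$ of mass at most one; the missing mass represents corruptions that escape to infinity. We say that $(W,b,\mu)$ \emph{hides} a function $q$ if $q(W)$ is integrable and
\begin{equation}\label{eq:hide}
\E\Big[q(W)\Big((1-b)\psi(W)+b\int\psi(W+v)\,\mu(dv)\Big)\Big]=0
\end{equation}
for all compactly supported $C^1$ functions $\psi$. This says that a finite signed measure vanishes, so \eqref{eq:hide} then holds for all bounded measurable $\psi$.

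Define the polynomial $q_l$ of degree $l$ by $q_l(z^2-1)=\He_{2l}(z)$. In particular, $q_1(w)=w$.

\begin{lemma}\label{lem:one}
Let $W$ be atomless, centered and unbounded above, and suppose that $(W,b,\mu)$ hides $q_1$. Then $b=1$ almost surely on $\{W<0\}$, and $\mu$ is a probability measure on $[-\operatorname{ess\,inf}W,\infty)$. In particular, $W$ is bounded below.
\end{lemma}

\begin{lemma}\label{lem:many}
Let $W=Z^2-1$ and $m\in\{1,2,3\}$. If $(W,b,\mu)$ hides $q_1,\dots,q_m$, then $m\le2$ and $\P[b=1]\ge\epsilon_m$.
\end{lemma}

The reason for Lemma~\ref{lem:many} is visible at the smallest responses. If $v_0$ is the smallest possible corruption, then a response near $v_0$ comes from $Z^2\approx0$ or from $Z^2\approx v_0$. A law on $\{0,v_0\}$ has moments $1$ and $3$ only if $v_0=3$. Its third moment is then $9$, whereas $\E Z^6=15$.

We need a stable form of these lemmas. Let $\Was$ be the Wasserstein-$1$ distance. Let $\nu_\rho$ be the law of $ZZ'-\rho$ for standard normals $Z,Z'$ that are jointly Gaussian with correlation $\rho$. For a real random variable $\xi$ independent of $(W,b)$, put
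\[
\Gamma(q)=\sup_{t\in\R}\big|\E[q(W)\one\{W+b\xi\le t\}]\big| .
\]

\begin{lemma}\label{lem:stable}
Suppose that $\E b\le\epsilon$. The following hold for every law of $\xi$.
\begin{enumerate}
\item[(a)] If $\epsilon<\epsilon_m$, there is $\gamma=\gamma(\epsilon,m)>0$ such that $\max_{l\le m}\Gamma(q_l)\ge\gamma$ whenever $\Was(\mathrm{law}(W),\nu_1)\le\gamma$ and $\E W^4\le61$.
\item[(b)] If $\epsilon<1$ and $\rho_0<1$, there is $\gamma=\gamma(\epsilon,\rho_0)>0$ such that $\Gamma(q_1)\ge\gamma$ whenever $\Was(\mathrm{law}(W),\nu_\rho)\le\gamma$ for some $|\rho|\le\rho_0$.
\end{enumerate}
\end{lemma}

\subsection{Progress Toward the Ground Truth}

We apply Lemma~\ref{lem:stable} to the empirical law of $(w_i,b_i)$. In this way no assumption is needed on how $C^*$ was chosen. Write $\P_\xi$ for probability over $\xi_1,\dots,\xi_n$ alone, and $\|\cdot\|_*$ for the nuclear norm.

\begin{lemma}\label{lem:conc}
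For all $\omega,\delta\in(0,1)$ there is $C$ such that, if $n\ge Cn_m$, the following hold with probability at least $1-\delta$.
\begin{enumerate}
\item[(E1)] For all $l\le m$ and $\|S\|_*\le1$, the empirical law of $\inner{H_l(\bx_i)}{S}$ is within $\omega$ of its population law in $\Was$.
\item[(E2)] For all $\bt\in\R^d$ and $t\in\R$,
\[
\Big|\frac1n\sum_{i=1}^na_i\big(\one\{r_i(\bt)\le t\}-\P_\xi[r_i(\bt)\le t]\big)\Big|\le\omega
\]
for each of the following weights: $a_i=1$; $a_i=\bu^\top H_1(\bx_i)\bu'$ with any unit $\bu,\bu'$; and $a_i=\He_{2l}(\inner{\bx_i}{\bt^*})$ with $l\le m$.
\item[(E3)] $\frac1n\sum_i(\inner{\bx_i}{\bt^*}^2-1)^4\le61$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:dir}
Let $\epsilon<\epsilon_m$ and $c\in(0,1)$. There are $\gamma_0=\gamma_0(\epsilon,m)>0$ and $\gamma_1=\gamma_1(\epsilon,c)>0$ such that the following hold under (E1)--(E3), for all $N$ large enough and $\omega$ small enough in terms of $\epsilon,m,c$.
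\begin{enumerate}
\item[(a)] In \textsc{Steps}$(\bm0)$, some $\bv\in\mathcal V$ has $|\inner{\bv}{\bt^*}|\ge\gamma_0$.
\item[(b)] If $0<\|\bt^*-\bt\|\le1-c$, then in \textsc{Steps}$(\bt)$ some $\bv\in\mathcal V$ has $|\inner{\bv}{\bt^*-\bt}|\ge\gamma_1\|\bt^*-\bt\|$.
\end{enumerate}
\end{lemma}

Thus one branch of the search contracts the error by a constant factor at every step. After $N$ steps, this gain outweighs the constant lost in selecting by $Q$.

\section{Constructing The Corruptions}

We now prove Theorem~\ref{thm:example}. All functions in this section vanish on the negative half-line, and a hat denotes the Laplace transform.

The odd Hermite moments vanish by symmetry. In terms of $w=z^2$, we have $\He_2(z)=w-1$ and $\He_4(z)=w(w-3)-3(w-1)$. So we need $\E[q(Z^2)\mid Y]=0$ for $q(w)=w-1$ and, when $m=3$, also for $q(w)=w(w-3)$.

The density of $Z^2$ is proportional to $w^{-1/2}e^{-w/2}$. We seek $\mathcal P_m(dv)=e^{-v/2}\Pi(v)\,dv$. The exponential factors cancel, and with $\tau=\tau_m$ the condition becomes
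\begin{equation}\label{eq:conv}
\big(-q(w)w^{-1/2}\one\{w<\tau\}\big)*\Pi=q(w)w^{-1/2}\one\{w>\tau\}.
\end{equation}
It suffices to find a solution $\Pi\ge0$ supported on $[\tau,\infty)$ with $\hat\Pi(1/2)<\infty$. Indeed, integrating \eqref{eq:conv} for $q(w)=w-1$ against $e^{-w/2}$ gives
\[
\E[1-Z^2;\,Z^2<\tau]\;\mathcal P_m(\R)=\E[Z^2-1;\,Z^2>\tau].
\]
The two expectations are equal and positive, so $\mathcal P_m$ has mass one.

\subsection{Hiding the Second Moment}

For $\tau=1$, equation \eqref{eq:conv} reads $K*\Pi=G$, where $K(w)=(1-w)_+w^{-1/2}$ and $G(w)=(w-1)_+w^{-1/2}$. Since $K$ is nonincreasing on $(0,\infty)$,
\[
\lambda\hat K(\lambda)=\int_0^1(1-e^{-\lambda w})(-K'(w))\,dw
\]
is a nonzero Bernstein function. The reciprocal of such a function is completely monotone, and hence is the Laplace transform, for $\lambda>0$, of a nonnegative measure $V$ on $[0,\infty)$ \citep[Chapters 1 and 3]{ssv}. Thus $K*V=1$. As $G$ is absolutely continuous and nondecreasing, $\Pi=V*G'$ has all the required properties.

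\subsection{Hiding the Second and Fourth Moments}

For $\tau=3$ there are two equations for the single unknown $\Pi$, but one implies the other. Now let
\[
K(w)=\sqrt w\,(3-w)_+,\qquad G(w)=\sqrt w\,(w-3)_+ .
\]
Equation \eqref{eq:conv} for $q(w)=w(w-3)$ is $K*\Pi=G$. Both $K$ and $G$ are absolutely continuous, with
\[
K'(w)=\tfrac32(1-w)w^{-1/2}\one\{w<3\},\qquad G'(w)=\tfrac32(w-1)w^{-1/2}\one\{w>3\}.
\]
Differentiating $K*\Pi=G$ therefore gives \eqref{eq:conv} for $q(w)=w-1$.

The function $G'$ is nondecreasing, so $G''$ is a nonnegative measure on $[3,\infty)$. With $V$ from the next lemma, $\Pi=V*G''$ is nonnegative, has $\hat\Pi(1/2)<\infty$, and satisfies $K*\Pi=w*G''=G$. This completes the proof of Theorem~\ref{thm:example}. The kernel $K$ is no longer monotone, so the positivity of $V$ needs a separate argument.

\begin{lemma}\label{lem:V}
Let $\beta=2/(3\pi)$ and $\bar V(w)=\beta w^{-1/2}+2\beta+w/2$. There is a function $V$ with $0\le V\le\bar V$ and $(K*V)(w)=w$ for $w>0$.
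\end{lemma}

\begin{proof}
\emph{Step 1: an equation of the second kind.}
Let $J(w)=w^{-1/2}$, so that $J*J=\pi$ and $\hat J(\lambda)=\sqrt{\pi/\lambda}$. Put $\kappa=\beta K'*J$. Two beta integrals give $\kappa(w)=1-w/2$ on $(0,3]$. For $w>3$, integration by parts gives
\[
\kappa(w)=-\frac1{3\pi}\int_0^3K(s)(w-s)^{-3/2}\,ds ,
\]
which increases from $-1/2$ at $w=3$ to $0$ at infinity. Hence the distributional derivative of $\kappa$ is
\begin{equation}\label{eq:kappa}
\kappa'=\delta_0-\tfrac12\one_{(0,3)}+\kappa_- ,
\end{equation}
where $\kappa_-\ge0$ is supported on $[3,\infty)$ and has integral $1/2$.

Let $\kappa_+=(\frac12-\frac14K)\one_{(0,3)}$. Since $\max K=K(1)=2$ and $\int K=12\sqrt3/5$,
\[
0\le\kappa_+\le\tfrac12,\qquad \int\kappa_+=\tfrac32-\tfrac{3\sqrt3}{5}<\tfrac12 .
\]
Taking Laplace transforms in \eqref{eq:kappa} and adding $\hat K/4$ gives
\[
\big(\beta\sqrt\pi\,\lambda^{3/2}+\tfrac14\big)\hat K=1-\hat\kappa_++\hat\kappa_- .
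\]
So for $0\le V\le\bar V$, the desired identity $\hat K\hat V=\lambda^{-2}$ is equivalent to $V=\mathcal TV$, where
\[
\mathcal TV=\beta J+\tfrac14w+\kappa_+*V-\kappa_-*V .
\]

\emph{Step 2: two convolution bounds.}
The function $\kappa_+$ has height and integral at most $1/2$, and $J$ is decreasing. Hence $\kappa_+*J\le\frac12\int_0^1J=1$. Next, $\kappa'*J=\pi\beta K'$ vanishes for $w>3$. By \eqref{eq:kappa},
\[
(\kappa_-*J)(w)=\sqrt w-\sqrt{w-3}-w^{-1/2}\le\sqrt3\qquad(w>3).
\]

\emph{Step 3: an invariant set.}
Suppose that $0\le V\le\bar V$. Then
\[
\mathcal TV\le\beta J+\tfrac14w+\beta+\tfrac12\big(2\beta+\tfrac12w\big)=\bar V .
\]
On $(0,3)$ the term $\kappa_-*V$ vanishes, so $\mathcal TV\ge0$ there. For $w>3$,
\[
\mathcal TV(w)\ge\frac w4-\beta\sqrt3-\frac12\Big(2\beta+\frac{w-3}2\Big)=\frac34-\frac{2(1+\sqrt3)}{3\pi}>0 .
\]
Thus $\mathcal T$ maps the closed set $\{0\le V\le\bar V\}\subset L^1(e^{-w}dw)$ to itself. It is a contraction because $\int\kappa_++\int\kappa_-<1$. Its fixed point is the required $V$.
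\end{proof}

The adversary can also spend any larger proportion of corruptions without losing these identities. Fix $c\in(0,1]$, and leave each measurement with $Z^2\ge\tau$ clean only with probability $c$. Use as corruption a sum of a geometric number of independent draws from $\mathcal P_m$, with transform $c\hat{\mathcal P}_m/(1-(1-c)\hat{\mathcal P}_m)$. Both sides of the transformed equation \eqref{eq:conv} are then multiplied by $c$.

\section{Conclusion}

With adversarial locations and independent corruption values, efficient phase retrieval from linearly many measurements extends to every proportion below $\P[Z^2<1]$. For SQ algorithms and low-degree tests it extends no further. The sample exponent then equals two up to $\P[Z^2<3]$ and three afterwards. It remains open to find how the constants grow near the thresholds, to obtain error rates under additional dense noise, and to determine the thresholds for complex signals.

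\appendix

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\subsection{Proof of Lemma~\ref{lem:one}}

Let $A(t)=\E[(1-b)W;\,W\le t]$, $B(t)=\E[bW;\,W\le t]$ and $g=\E[bW]$. Both functions tend to $0$ at $-\infty$, are nonincreasing on $(-\infty,0]$, and are nondecreasing on $[0,\infty)$. Their limits at $+\infty$ are $-g$ and $g$. Taking $\psi=\one_{(-\infty,t]}$ in \eqref{eq:hide} gives
\begin{equation}\label{eq:AB}
A(t)+\int B(t-v)\,\mu(dv)=0\qquad\text{for all }t .
\end{equation}

Suppose that $g>0$. Then $A(0)\le-g$ and $B\le g$, so \eqref{eq:AB} at $t=0$ forces $A(0)=-g$ and $\int B(-v)\,\mu(dv)=g$. The first equality says that $b=1$ on $\{W>0\}$. Since $W$ is unbounded above, this gives $B(s)<g$ for every finite $s$, which contradicts the second equality.

Hence $g\le0$, and $B\le0$ everywhere. By \eqref{eq:AB}, $A(0)\ge0$. So $A(0)=0$, that is, $b=1$ on $\{W<0\}$. As $\P[b=0]>0$ and $W$ is atomless, $-g=A(\infty)>0$. Letting $t\to\infty$ in \eqref{eq:AB} now gives $\mu(\R)=1$.

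Finally, $B(s)<0$ for all $s>\operatorname{ess\,inf}W$, while \eqref{eq:AB} at $t=0$ gives $B(-v)=0$ for $\mu$-almost every $v$. Therefore $-v\le\operatorname{ess\,inf}W$ for $\mu$-almost every $v$. \qed

\subsection{Proof of Lemma~\ref{lem:many}}

By Lemma~\ref{lem:one}, $b=1$ on $\{Z^2<1\}$, which settles $m=1$. Moreover, $\mu$ is a probability measure whose support has a minimum $v_0\ge1$. Let $\xi\sim\mu$ be independent of $(Z^2,b)$, and let $Y=Z^2+b\xi$. The hypothesis says that
\[
\E[Z^{2l}\mid Y]=(2l-1)!!\qquad(1\le l\le m).
\]
On $\{Y<v_0\}$ we have $b=0$ and $Z^2=Y$, so the case $l=1$ forces $Z^2=1$. This event is therefore null, and $b=1$ on $\{Z^2<v_0\}$.

For $s\in(0,1)$, the event $E_s=\{Y\le v_0+s\}$ has positive probability, because it contains $\{Z^2\le s/2,\ \xi\le v_0+s/2\}$. On $E_s$ we have $Z^2\in[0,s]\cup[v_0,v_0+s]$. Hence, as $s\to0$,
\begin{align*}
3-v_0&=\E[Z^2(Z^2-v_0)\mid E_s]\to0&&\text{if }m\ge2,\\
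15-3v_0&=\E[Z^4(Z^2-v_0)\mid E_s]\to0&&\text{if }m=3 .
\end{align*}
For $m=2$ this gives $v_0=3$, so $\P[b=1]\ge\epsilon_2$. For $m=3$ the two limits are incompatible. \qed

\subsection{Proof of Lemma~\ref{lem:stable}}

Suppose that one of the claims fails. For each $j$, take a counterexample $(W_j,b_j,\xi_j)$ with $\gamma=1/j$ and parameter $\rho_j$, where $\rho_j=1$ in case (a). Pass to a subsequence along which $\rho_j\to\rho$, the pairs $(W_j,b_j)$ converge in law to some $(W,b)$, and the laws $\mu_j$ of $\xi_j$ converge vaguely to a measure $\mu$ of mass at most one. Then $W\sim\nu_\rho$ and $\E b\le\epsilon<1$.

Let $q$ be one of the polynomials in the claim. The variables $q(W_j)$ are uniformly integrable. This follows from the fourth-moment bound in (a), and from convergence in $\Was$ in (b).

For a compactly supported $C^1$ function $\psi$, we have $\psi(y)=-\int\psi'(t)\one\{y\le t\}\,dt$. Therefore
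\[
\big|\E[q(W_j)\psi(W_j+b_j\xi_j)]\big|\le\|\psi'\|_{L^1}/j .
\]
The functions $w\mapsto\int\psi(w+v)\,\mu_j(dv)$ are uniformly bounded and uniformly Lipschitz. They converge pointwise, hence locally uniformly, to $\int\psi(w+v)\,\mu(dv)$. Passing to the limit shows that $(W,b,\mu)$ hides $q$.

In case (a), this contradicts Lemma~\ref{lem:many}. In case (b), $|\rho|<1$, so $\nu_\rho$ is atomless, centered and unbounded in both directions. This contradicts Lemma~\ref{lem:one}. \qed

\subsection{Proof of Lemma~\ref{lem:dir}}

We first record a consequence of (E1). For all $l\le m$, all matrices $S$ and all $U\subseteq[n]$,
\begin{equation}\label{eq:subsum}
\frac1n\sum_{i\in U}|\inner{H_l(\bx_i)}{S}|\le27\sqrt{|U|/n}\,\|S\|_F+\omega\|S\|_* .
\end{equation}
To see this, normalize $\|S\|_*=1$, couple the empirical and population laws optimally, and apply the Cauchy--Schwarz inequality with \eqref{eq:hermite}. In particular, every $M_{l,j}$ satisfies the first hypothesis of Lemma~\ref{lem:spec} below.

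\emph{Part (b).} Use the notation of \eqref{eq:res}, and note that $\|\bt\|\ge c$. If $|\inner{\bu}{\bt}|\ge\|\bt\|/2$, take $\bv=\bt/\|\bt\|$. Otherwise, the component of $\bt^*+\bt=(\bt^*-\bt)+2\bt$ orthogonal to $\bu$ has norm at least $\sqrt3\,c$. Since $\|\bt^*+\bt\|\le3$, we get $\rho^2\le1-c^2/3$.

Let $\gamma$ be given by Lemma~\ref{lem:stable}(b) with $\rho_0^2=1-c^2/3$. Apply that lemma to $(W,b)=(w_I,b_I)$, with $I$ uniform on $[n]$, and to a draw from $\mathcal P_\eta$ divided by $\Lambda(\bt)$. Its hypothesis holds by (E1) with $S=\bu\bu'^\top$, once $\omega\le\gamma$. By \eqref{eq:res} and (E2), some $t$ satisfies
\[
\Big|\frac1n\sum_iw_i\one\{r_i(\bt)\le t\}\Big|\ge\frac{3\gamma}4-\omega .
\]
The set $\{i:r_i(\bt)\le t\}$ differs from some $U_j$ in at most $n/N$ indices. By \eqref{eq:subsum},
\[
|\bu^\top M_{1,j}\bu'|\ge\frac{3\gamma}4-2\omega-\frac{27}{\sqrt N}\ge\frac\gamma2 .
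\]
For $N$ large enough, Lemma~\ref{lem:spec} now gives $\bv\in\mathcal V$ with $|\inner{\bv}{\bu}|$ bounded below in terms of $\gamma$ alone.

\emph{Part (a).} At $\bt=\bm0$ we have $\bu=\bu'=\bt^*$ and $\Lambda=\rho=1$. By \eqref{eq:hermite}, $q_l(w_i)=\bm z_l^\top H_l(\bx_i)\bm z_l$, where $\bm z_l=(\bt^*)^{\otimes l}$ is a unit vector. Repeat the argument above with Lemma~\ref{lem:stable}(a) and (E3). It gives $l\le m$ and $j\in[N]$ with $|\bm z_l^\top M_{l,j}\bm z_l|\ge\gamma/2$.

By Lemma~\ref{lem:spec}, one of the $N$ leading eigenvectors of $M_{l,j}$ has inner product of modulus at least $\gamma'=\gamma'(\gamma)>0$ with $\bm z_l$. If $l=1$, we are done. Otherwise, its reshaping $X$ satisfies $\|X\|_F=1$ and $|\bt^{*\top}X\bm z_{l-1}|\ge\gamma'$. Applying Lemma~\ref{lem:spec} to $X$, with $\omega=0$, finishes the proof. \qed

\subsection{Completing the Proof}

Work on the event where (E1)--(E3) and \eqref{eq:Q} hold. Consider $\bt$ with $e=\|\bt^*-\bt\|\le1$. Then $e\le\Lambda(\bt)\le3e$. Since $\Lambda(\bm0)=1$, there are $a,a'>0$ depending only on $\epsilon$ such that
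\[
ae\le Q(\bt)Q(\bm0)^{-1/2}\le a'e .
\]
Suppose that some $\bv\in\mathcal V$ has $|\inner{\bv}{\bt^*-\bt}|\ge\gamma e$. Let $s$ be the least positive integer with $2^{-s}a'\le\gamma$. If $N\ge s$, then \textsc{Steps} tries steps along $\pm\bv$ of a length $\ell\in[2^{-s}ae,\gamma e]$. One of them has squared error at most
\[
e^2-2\ell\gamma e+\ell^2\le(1-2^{-s}a\gamma)\,e^2 .
\]

With $\gamma=\gamma_0$, this gives $c_0\in(0,1/2]$ such that \textsc{Steps}$(\bm0)$ contains a point of error at most $1-c_0$. Now take $\gamma=\gamma_1(\epsilon,c_0)$. This gives $c_1\in(0,c_0]$ such that \textsc{Steps}$(\bt)$ contains a point of error at most $(1-c_1)e$ whenever $e\le1-c_0$. The case $e=0$ is included, since then $Q(\bt)=0$. The same statements hold with $-\bt^*$ in place of $\bt^*$. The constants $c_0,c_1$ depend only on $\epsilon$ and $m$.

Suppose that $\bt^k=\bm0$ or $\dist(\bt^k,\bt^*)\le1/2$. The final list $\mathcal L$ then contains a point of error at most $(1-c_1)^N\dist(\bt^k,\bt^*)$. Since $\dist(\bt,\bt^*)\le\Lambda(\bt)$ for all $\bt$, inequality \eqref{eq:Q} gives
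\[
\dist(\bt^{k+1},\bt^*)\le\frac{768}{\alpha^3}(1-c_1)^N\dist(\bt^k,\bt^*)\le\frac12\dist(\bt^k,\bt^*)
\]
for $N$ large enough. We choose such an $N$, then $\omega$, and then $C$. Induction proves the error bound.

The list size is bounded in terms of $N$. Each call to \textsc{Steps} sorts $n$ numbers, and forms and decomposes boundedly many matrices of order at most $d^m\le n$. This gives the running time. \qed

\section{Auxiliary Lemmas}\label{app:aux}

\begin{lemma}\label{lem:spec}
Let $\gamma\in(0,1]$, $\omega\le\gamma/4$ and $r=\lceil(108/\gamma)^2\rceil$. Suppose that $|\inner{M}{S}|\le27\|S\|_F+\omega\|S\|_*$ for all $S$, and that $|\bu^\top M\bu'|\ge\gamma$ for some unit vectors $\bu,\bu'$. Then one of the $r$ leading left singular vectors $\bv$ of $M$ satisfies $|\inner{\bv}{\bu}|\ge\gamma/(56\sqrt r)$.
\end{lemma}

\begin{proof}
Write $M=\sum_i\sigma_i\bv_i\bv_i'^\top$, with $\sigma_1\ge\sigma_2\ge\cdots$. Taking $S=\sum_{i\le j}\bv_i\bv_i'^\top$ gives $\sigma_j\le27/\sqrt j+\omega$. Thus $\sigma_1\le28$, and $\sigma_j\le\gamma/2$ for $j\ge r$. Consequently
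\[
\gamma\le\|M^\top\bu\|\le28\Big(\sum_{i\le r}\inner{\bv_i}{\bu}^2\Big)^{1/2}+\frac\gamma2 . \qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:conc}}

Statement (E3) follows from the law of large numbers, since $\E(Z^2-1)^4=60$.

\emph{Proof of (E1).} Let $\sigma_i$ be independent random signs, and put $\mathfrak r_l=\E\|\frac1n\sum_i\sigma_iH_l(\bx_i)\|$, with the operator norm. We claim that $\mathfrak r_l\to0$ as $n/n_l\to\infty$, uniformly in $d$.

For $l=1$, desymmetrization and the Gaussian sample covariance bound \citep[Theorem 4.7.1]{versh} give $\mathfrak r_1\lesssim\sqrt{d/n}+d/n$. For $l\in\{2,3\}$, we use the following bound of \citet{tropp}. Independent centered symmetric matrices $X_i$ of order $D$ satisfy
\[
\E\Big\|\sum_iX_i\Big\|\lesssim\sqrt{\log(2D)}\,\Big\|\sum_i\E X_i^2\Big\|^{1/2}+\log(2D)\big(\E\max_i\|X_i\|^2\big)^{1/2}.
\]
Applying \eqref{eq:hermite} to each coordinate of $H_l(\bx)\bv$, for unit $\bv$, gives $\|\E H_l(\bx)^2\|\le720d^l$. Also, $H_l(\bx)$ is a signed sum of boundedly many tensor products of copies of $\bx$ and $I$, so $\|H_l(\bx)\|\le\|H_l(\bx)\|_F\lesssim(\|\bx\|^2+d)^l$. Chi-squared tail bounds then give
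\[
\mathfrak r_l\lesssim\sqrt{\frac{d^l\log(2d)}n}+\frac{(d+\log n)^l\log(2d)}n ,
\]
which proves the claim.

Write $\pi_S^n$ and $\pi_S$ for the empirical and population laws in (E1). Fix a $1$-Lipschitz $\phi$ with $\phi(0)=0$. Symmetrization, the contraction inequality \citep[Theorem 4.12]{lt} and the duality of the nuclear and operator norms give
\begin{equation}\label{eq:contr}
\E\sup_{\|S\|_*\le1}\Big|\int\phi\,d(\pi^n_S-\pi_S)\Big|\le4\mathfrak r_l .
\end{equation}
For $R>0$, let $\phi_R(w)=(|w|-R)_+$. Since $\phi_R(w)\le w^2/(4R)$, we have $\int\phi_R\,d\pi_S\le180/R$.

By the Arzel\`a--Ascoli theorem, there is a finite family $\mathcal F_R$ of such Lipschitz functions, containing $\phi_R$, that approximates every such $\phi$ pointwise within $1/R+2\phi_R$. Kantorovich--Rubinstein duality gives
\[
\Was(\pi_S^n,\pi_S)\le\frac{722}R+3\max_{\phi\in\mathcal F_R}\Big|\int\phi\,d(\pi^n_S-\pi_S)\Big| .
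\]
Choose $R$ large, and then $C$ large. Then (E1) follows from \eqref{eq:contr} and Markov's inequality.

\emph{Proof of (E2).} Condition on the covariates, $C^*$ and $\mathcal P_\eta$, and assume that (E1) holds with $\omega/3$ in place of $\omega$. Consider the index sets
\[
U=\{i:\ \pm a_i>s,\ r_i(\bt)\le t\}.
\]
For fixed $\xi_1,\dots,\xi_n$, a fixed sign and a fixed type of weight, such a set is determined by the signs of $2n$ polynomials of degree at most two in the $3d+2$ variables $(\bt,\bu,\bu',s,t)$.

By Warren's theorem \citep[see][]{gj}, $L$ quadratic polynomials in $p\le L$ variables have at most $(16eL/p)^p$ sign patterns. Symmetrization and the maximal inequality for finitely many Rademacher sums therefore show that
\[
\Delta=\sup\frac1n\big||U|-\E_\xi|U|\big|\qquad\text{satisfies}\qquad\E_\xi\Delta\lesssim\sqrt{\frac dn\log\frac{en}d}.
\]
Now $a_i$ differs from $\int_0^R(\one\{a_i>s\}-\one\{-a_i>s\})\,ds$ by $\phi_R(a_i)$ in absolute value. For $R\ge1$, (E1) bounds the average of $\phi_R(a_i)$ by $180/R+\omega/3$. So the quantity in (E2) is at most $2R\Delta+180/R+\omega/3$. Take $R=540/\omega$, take $C$ large, and apply Markov's inequality. \qed

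\section{Proof of Proposition~\ref{prop}}

By scaling, assume $\|\bt^*\|=1$. We use Lemma~\ref{lem:conc} with $m=1$; that lemma places no restriction on $\epsilon$. At least $2\alpha n$ measurements are clean, so $Q(\pm\bt^*)=0$. For other $\bt$, use the notation of \eqref{eq:res}, and let $\nu^n$ be the empirical law of the $w_i$. By (E1), $\Was(\nu^n,\nu_\rho)\le\omega$.

\emph{Upper bound.} The average of $|w_i+\rho|$ is at most $\E|ZZ'|+\omega\le2$. So at most $\alpha n$ indices have $|w_i+\rho|>2/\alpha$. At least $\alpha n$ clean indices remain, and they satisfy $|r_i(\bt)|\le2\Lambda/\alpha$.

\emph{Lower bound.} We can write $ZZ'=\frac{1+\rho}2Z_1^2-\frac{1-\rho}2Z_2^2$ with independent standard normals $Z_1,Z_2$. One coefficient has modulus at least $1/2$, and the density of $Z_1^2$ is decreasing. Hence $\nu_\rho$ gives mass at most $\P[Z_1^2\le8s]\le\sqrt{8s}$ to every interval of length $4s$. By coupling, $\nu^n$ gives mass at most $\sqrt{8s}+\omega/s$ to every interval of length $2s$.

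Apply this bound to the clean indices. Apply it also to the corrupted indices for each fixed value of the corruption, and integrate over $\mathcal P_\eta$. With (E2) for $a_i=1$, we obtain
\[
\frac1n\big|\{i:-s\Lambda<r_i(\bt)\le s\Lambda\}\big|\le2\sqrt{8s}+\frac{2\omega}s+2\omega .
\]
For $s=\alpha^2/128$ and $\omega$ small enough, the right side is less than $\alpha$. Thus $Q(\bt)\ge s\Lambda(\bt)$. \qed

\section{Proof of Theorem~\ref{thm:lower}}

We follow the Hermite calculation of \citet{damian} and the moment argument of \citet{bbhls}. We give the details because $P_{\bt}$ has no density with respect to $P_\varnothing$.

Let $h_j=\He_j/\sqrt{j!}$, $\zeta_j(y)=\E[h_j(Z)\mid Y=y]$ and $\lambda_j^2=\E\zeta_j(Y)^2\le1$. By Theorem~\ref{thm:example} and symmetry, $\lambda_j=0$ unless $j\in\{0,2m,2m+2,\dots\}$. The functions $L_{\bt,j}(\bx,y)=\zeta_j(y)h_j(\inner{\bx}{\bt})$ satisfy
\begin{equation}\label{eq:orth}
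\E_{P_\varnothing}[L_{\bt,j}L_{\bt',j'}]=\one\{j=j'\}\,\lambda_j^2\inner{\bt}{\bt'}^j .
\end{equation}
Below, $\rho=\inner{\bt}{\bt'}$ for independent uniform unit vectors $\bt,\bt'$. The ratio $\rho^2/(1-\rho^2)$ is a quotient of independent $\chi^2_1$ and $\chi^2_{d-1}$ variables. Since $(2l-1)!!\le l^l$,
\begin{equation}\label{eq:rho}
\E\rho^{2l}\le\Big(\frac ld\Big)^l,\qquad
\E\Big(\frac{\rho^2}{1-\rho^2}\Big)^l=\frac{(2l-1)!!}{\prod_{i=1}^l(d-1-2i)}\le\Big(\frac{2l}d\Big)^l ,
\end{equation}
where the second statement assumes $2l+1\le d/2$.

\subsection{Statistical Queries}

Fix a query $\phi$, and let $F(\bt)=\E_{P_{\bt}}\phi-\E_{P_\varnothing}\phi$. For $s\in(0,1)$, define $F_s$ in the same way from
\[
\phi_s(\bx,y)=\E_{\bm g\sim\mathcal N(0,I_d)}\,\phi\big(s\bx+\sqrt{1-s^2}\,\bm g,\,y\big).
\]
By Mehler's formula, $F_s(\bt)=\E_{P_\varnothing}[\phi\sum_{j\ge1}s^jL_{\bt,j}]$, and the series converges in $L^2(P_\varnothing)$. Write $F_s^p$ as an expectation over $p$ independent samples and average over $\bt$. The Cauchy--Schwarz inequality and \eqref{eq:orth} give
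\[
\E_{\bt}F_s(\bt)^p\le\Big[\E\Big(\sum_{j\ge1}s^{2j}\lambda_j^2\rho^j\Big)^p\Big]^{1/2}
\le\Big[\E\Big(\frac{\rho^2}{1-\rho^2}\Big)^{mp}\Big]^{1/2}\le\Big(\frac{6p}d\Big)^{mp/2}.
\]
The last step uses \eqref{eq:rho}, which applies because $2mp+1\le7p\le d/2$.

Under the mixture $\E_{\bt}P_{\bt}$, the law of $\bx$ given $y$ is rotation invariant, and $\|\bx\|^2$ is $Z^2$ plus an independent $\chi^2_{d-1}$ variable. So this law is absolutely continuous. For each $y$, the bounded functions $\phi_s(\cdot,y)$ converge to $\phi(\cdot,y)$ in Gaussian $L^2$ as $s\to1$. It follows that $\E_{\bt}|F_s-F|\to0$, so the moment bound also holds for $F$. By Markov's inequality,
\[
\P_{\bt}\big[|F(\bt)|>n^{-1/2}\big]\le\big(n(6p/d)^m\big)^{p/2}\le2^{-p}.
\]

Answer each query with $\E_{P_\varnothing}\phi$ whenever that answer is valid, and truthfully otherwise. Fix the algorithm's randomness and consider its run on the answers $\E_{P_\varnothing}\phi$. The queries and the output $\bv$ of this run do not depend on $\bt^*$. The actual run agrees with it except with probability $T2^{-p}$. Since $\E\inner{\bv}{\bt^*}^2=1/d$, part (a) follows.

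\subsection{Low-Degree Tests}

Let $g$ be a polynomial on $\R^d$. Expanding $\E[g(\bx)\mid\inner{\bx}{\bt}]$ in Hermite polynomials gives
\[
\E_{P_{\bt}}[g(\bx)\mid y]=\sum_{j\le\deg g}\E_{P_\varnothing}[gL_{\bt,j}\mid y].
\]
Apply this to each sample in each monomial of $f$. We obtain
\[
\E_{\bt}\E_{P_{\bt}^{\otimes n}}f-\E_{P_\varnothing^{\otimes n}}f=\E_{P_\varnothing^{\otimes n}}[fL],\qquad
L=\E_{\bt}\sum_{1\le j_1+\dots+j_n\le D}\ \prod_{i=1}^nL_{\bt,j_i}(\bx_i,y_i).
\]
The function $L$ is centered under $P_\varnothing^{\otimes n}$, so it remains to bound its second moment.

Only tuples with all entries in $\{0,2m,2m+2,\dots\}$ contribute. The number of these with sum $2l$ is the coefficient of $s^l$ in $(1+s^m/(1-s))^n$. Evaluating at $s=\frac12n^{-1/m}$ bounds this coefficient by $2(2n^{1/m})^l$. By \eqref{eq:orth} and \eqref{eq:rho},
\[
\E_{P_\varnothing^{\otimes n}}L^2\le2\sum_{m\le l\le D/2}\Big(\frac{2l\,n^{1/m}}d\Big)^l\le2\sum_{l\ge m}\Big(\frac{Dn^{1/m}}d\Big)^l\le4n\Big(\frac Dd\Big)^m,
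\]
because $Dn^{1/m}/d\le1/2$. The Cauchy--Schwarz inequality proves part (b). \qed

\end{document}
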